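# Knows what it will know: an optimal reduction from exploration to KWIK learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Littman, Walsh and Strehl showed that KWIK learners for the model of a discounted Markov decision process yield a PAC-MDP agent. Its sample complexity is the KWIK bound multiplied by $1/(\epsilon(1-\gamma)^2)$ and by logarithms. We show that the KWIK bound in this theorem can be replaced by its integral over the accuracy parameter. For the usual noisy transition learners this removes the whole multiplier. A lower bound shows that the new reduction is optimal, up to constants for such learners and up to logarithms more generally. With accuracy measured in Hellinger distance, a KWIK bound of $d/u^2$ at accuracy $u$ gives sample complexity $\tilde O(d/(\epsilon^2(1-\gamma)^3))$. The agent treats its learners as black boxes and simulates their future updates when it plans.

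**Keywords** Reinforcement learning · Knows What It Knows (KWIK) · PAC-MDP · Exploration · Reductions · Lower bounds

## 1 Motivation

A KWIK learner either predicts accurately or abstains, and it abstains a bounded number of times. Li et al. (2011, Theorem 3) proved that this suffices for efficient exploration. Given transition and reward learners with KWIK bounds $B_T$ and $B_R$, their `KWIK-Rmax` agent is, with probability $1-\delta$, $\epsilon$-optimal on all but

$$
O\!\left(\frac{B_T(\epsilon(1-\gamma)^2,\delta)+B_R(\epsilon(1-\gamma),\delta)}{\epsilon(1-\gamma)^2}\,\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\right) \tag{1}
$$

timesteps, where constants inside the arguments are suppressed.

This bound charges each abstention as if nothing were known about the input. A noisy learner, however, spends most of its abstentions refining predictions that are already nearly right. We give an agent that pays for each abstention in proportion to the remaining uncertainty. If $b_T(u)$ and $b_R(u)$ are the KWIK bounds at accuracy $u$ and constant confidence, its sample complexity is

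$$
O\!\left(\frac{1+\int_{c\epsilon(1-\gamma)^2}^1 b_T(u)\,du+\int_{c\epsilon(1-\gamma)}^1 b_R(u)\,du}{\epsilon(1-\gamma)^2}\,\ln\frac{2}{\epsilon(1-\gamma)^2\delta}\right) \tag{2}
$$

for an absolute constant $c>0$.

For example, take known rewards and $b_T(u)=d/u^2$. Apart from logarithms, (1) is $d/(\epsilon^3(1-\gamma)^6)$ and (2) is $d/(\epsilon^2(1-\gamma)^4)$. If the learner is accurate in Hellinger distance, we obtain $d/(\epsilon^2(1-\gamma)^3)$. We prove that both new rates are optimal under their hypotheses.

Section 2 illustrates the main obstacle. Section 3 gives definitions and reviews earlier work. Section 4 combines learners, and Sect. 5 uses the combination to explore. Section 6 presents lower bounds, Sect. 7 applications, and Sect. 8 open problems. The longer proofs are in the appendices.

## 2 An example

A natural first attempt is to run learners at several accuracies and plan with the best current predictions. The following informal example shows why this is not enough.

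Let $H=1/(1-\gamma)$. An agent must enter one of two lanes, each $H$ steps long. In one lane, every step wins a prize worth $H$ with probability $u\ll1/H$. A coarse learner, of accuracy $2u$, predicts no prize in either lane. A fine learner abstains on both lanes until it has seen one transition, and then answers correctly.

The fine learner abstains once, and the coarse learner's error on that step is worth about $uH$. Yet an agent that plans with current predictions has to guess the lane, and a wrong guess costs about $uH^2$. One update changes the predictions along a whole trajectory, after the agent has committed to it.

The remedy is to draw a transition from the coarse prediction and show it to a *copy* of the fine learner. This simulated transition has almost the same distribution as a real one, so the copy almost always responds as the real learner would. Our agent does this systematically, by making the learners' memory part of the state in which it plans.

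## 3 Formal definitions and related work

### 3.1 KWIK learners

A learner predicts an unknown target function with values in a metric space of diameter at most 1. Its *memory* determines, for every input, either an answer or the abstention $\bot$. The memory changes, possibly at random, only when the learner receives an observation for an input on which it abstains. The environment sees the memory and chooses inputs adaptively.

The learner has *KWIK bound* $B(u,\delta)$ if, with probability at least $1-\delta$, all its answers are within $u$ of the target and it abstains at most $B(u,\delta)$ times.

These conventions are no restriction on deterministic learners, since any change of state made during a valid prediction can be discarded. For randomized learners, visibility of the memory is an assumption. `KWIK-Rmax` makes a similar one when it reads the answers at all state–action pairs before acting.

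We extend the update rule arbitrarily to impossible observations. We also replace $\bot$ by a default answer once the abstention budget is spent, so the budget is never exceeded. Call a memory *sound* if all its answers, on all inputs, are within $u$ of the target. Then, in every environment,

$$
\Pr(\text{the memory is ever unsound})\le\delta. \tag{3}
$$

Indeed, an environment can present an offending input as soon as one exists, forcing the original learner to err or to exceed its budget.

### 3.2 Sample complexity of exploration

Let $\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ be a Markov decision process (MDP) with rewards $r_t=R(s_t,a_t)\in[0,1]$. Like Li et al., we allow general spaces and assume measurability and the existence of optimal policies. Fix $0<\epsilon<1/(1-\gamma)$ and put

$$
\kappa=1-\gamma,\qquad \alpha=\epsilon\kappa,\qquad \eta=\epsilon\kappa^2,\qquad u_j=2^{-j}.
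$$

Let $\mathcal F_t$ be the history up to $s_t$, including the agent's past coin tosses, with conditional mean $\mathbf E_t$ and variance $\mathbf{Var}_t$. The agent's value is $V_t=\mathbf E_t\sum_{k\ge0}\gamma^kr_{t+k}$. Step $t$ is *bad* if $V^*(s_t)-V_t>\epsilon$. Following Kakade (2003), we bound the number $N_\epsilon$ of bad steps in the whole infinite run.

Reward errors are measured by absolute value. Transition errors are measured by a metric $\rho$, which is one of:

- total variation, which is half the $\ell_1$ distance used in (1);
- Hellinger distance, with $\rho(P,Q)^2=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

We write $Pf=\int f\,dP$ and $x_+=\max\{x,0\}$, and $\tilde O$ hides logarithmic factors. We use Ville's inequality: a nonnegative supermartingale with initial mean $m$ ever reaches $x$ with probability at most $m/x$.

### 3.3 Connection to earlier work

Li (2009) made the $\ln(1/\delta)$ factor in (1) additive, and Szita and Szepesvári (2011) extended the reduction to agnostic learners. Both use a single accuracy and retain the polynomial multiplier. To our knowledge these are the strongest previous reductions from arbitrary KWIK model learners. Better rates are known for particular classes, including finite MDPs (Lattimore and Hutter 2012; Zhang et al. 2021) and finite sets of environments (Lattimore et al. 2013a).

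Several of our ingredients have precedents.

- *Levels of uncertainty.* Sorting observations into geometric levels goes back to Auer (2002). He et al. (2021) and Wu et al. (2023) use it with explicit confidence sets to obtain $1/\epsilon^2$ rates in episodic problems. There the policy being evaluated is fixed during each episode.
- *Variance arguments.* The total-variance method is used by Lattimore and Hutter (2012) and Azar et al. (2013), and is combined with Hellinger distance by Wang et al. (2024). Lemmas 3 and 4 are versions of these arguments. Hellinger accuracy for KWIK learners appears in Lattimore et al. (2013b).
- *Optimistic absorbing states.* These come from `Rmax` (Brafman and Tennenholtz 2002). Moulin et al. (2025) enter such a state with a probability that depends on uncertainty, as we do.
- *Planning over future learning.* Bayes-adaptive methods plan over future posteriors (Duff 2002). Kawaguchi (2016) considers models reachable by hypothetical samples, under a relaxed optimality criterion.

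Our contribution is to show that simulating an arbitrary KWIK learner, without a prior, preserves optimism and removes the cost of changing the model, and that the resulting bound is optimal.

## 4 Combining KWIK learners

We need two combinations. The first adapts the familiar median trick to adaptive inputs, and shows that the dependence on $\delta$ can always be made logarithmic.

**Lemma 1** *A learner with accuracy $u$, failure probability $1/16$ and KWIK bound $b$ yields one with accuracy $3u$, failure probability $\delta$ and KWIK bound $b\lceil\log_2(1/\delta)\rceil$.*

*Proof* Run $k=\lceil\log_2(1/\delta)\rceil$ independent copies. If any copy abstains, abstain and give the observation to the first such copy only. Otherwise output an answer that is within $2u$ of more than half the answers, or any answer if none qualifies. When more than half the copies are sound, a qualifying answer exists, and every such answer has error at most $3u$.

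Let $f(\mu)$ be the supremum, over environments, of the probability that a copy started with memory $\mu$ is ever unsound. It is a supermartingale along any run, has initial mean at most $1/16$, and equals 1 at unsound memories. Since only one copy is updated at a time, $\prod_i(1+15f(\mu_i))$ is a supermartingale. Its initial mean is at most $2^k$, and it is at least $4^k$ when half the copies are unsound. Ville's inequality finishes the proof. □

The second combination is a *ladder* of depth $J$. For $j=1,\dots,J$, it runs a learner with accuracy $u_j$ and failure probability

$$
\delta_{j,J}=\frac\delta8\,16^{\,j-J}.
$$

On a given input, let $\hat y_j$ be the response of learner $j$, and let $\hat y_0$ be a fixed default answer. The *height* $k$ is the largest index in $\{0,\dots,J\}$ such that

$$
\hat y_j\ne\bot\quad\text{and}\quad \operatorname{dist}(\hat y_j,\hat y_{j-1})\le3u_j\qquad\text{for all }1\le j\le k.
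$$

The ladder's *estimate* is $\hat y_k$. If $k<J$ and $\hat y_{k+1}=\bot$, the ladder makes a *request at level $k+1$*. The requested observation goes to that learner alone.

**Lemma 2** *The following hold at every input.*

1. *Suppose learners $1,\dots,i$ are sound, where $0\le i\le J$. Then either there is a request at a level $j\le i$ and the error is at most $2u_j$, or the height is at least $i$ and the error is at most $4u_i$.*
2. *Suppose learner $j$ is updated. Then either the height, estimate and request are unchanged, or the height is at least $j-1$ both before and after and the estimate moves by at most $12u_j$.*

*Proof* If $k\ge i$, the triangle inequality gives

$$
\operatorname{dist}(\hat y_k,\hat y_i)\le\sum_{l>i}3u_l=3u_i. \tag{4}
$$

This proves part 1 when $k\ge i$. When $k<i$, a valid answer from learner $k+1$ would be within $u_k+u_{k+1}=3u_{k+1}$ of $\hat y_k$, contradicting maximality. So that learner abstains, and the error is at most $u_k=2u_{k+1}$.

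For part 2, whether $k<j-1$ depends only on learners $1,\dots,j-1$. If $k<j-1$, so do the height, estimate and request. Otherwise (4) puts both estimates within $6u_j$ of the unchanged $\hat y_{j-1}$. □

## 5 Model-based exploration with look-ahead

### 5.1 The price of an error

Put $\lambda=\alpha/8$, and define the *price* of a transition error of size $u$ by

$$
\omega(u)=\begin{cases}\min\{1,u\}&\text{for total variation,}\\ \min\{1,\,2u,\,32u^2/\alpha\}&\text{for Hellinger distance.}\end{cases}
$$

In both cases $\omega$ is nondecreasing and $\omega(2u)\le4\omega(u)$.

**Lemma 3** *For all distributions $P,Q$ and all functions $f$ with values in $[0,1]$,*

$$
|Pf-Qf|\le\lambda\,\mathbf{Var}_P f+\omega(\rho(P,Q)).
$$

*Proof* The left side is at most the total variation, which is at most 1 and at most $\sqrt2$ times the Hellinger distance $h$. For the remaining case, take densities $p,q$ and integrate $f-Pf$ against

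$$
q-p=(\sqrt q-\sqrt p)^2+2\sqrt p\,(\sqrt q-\sqrt p).
$$

Cauchy–Schwarz gives $|Pf-Qf|\le2h^2+2h\sqrt{2\mathbf{Var}_Pf}\le\lambda\mathbf{Var}_Pf+4h^2/\lambda$. □

### 5.2 Solution

Let $J$ and $I$ be the least integers with

$$
\omega(8u_J)\le\eta/100,\qquad u_I\le\alpha/100.
$$

Thus $u_J=\Theta(\epsilon\kappa^2)$ for total variation, and $u_J=\Theta(\epsilon\kappa^{3/2})$ for Hellinger distance.

The agent keeps a transition ladder of depth $J$ and a reward ladder of depth $I$. At a pair $(s,a)$ they supply three quantities:

- the transition estimate $\hat T$;
- a jump probability $\beta$, equal to $\omega(2u_j)$ if the transition ladder makes a request at level $j$, and to 0 if it makes none;
- an optimistic reward $\bar R=\min\{1,\hat y_k+u_k\}$, where $k$ and $\hat y_k$ are the reward ladder's height and estimate.

The *look-ahead MDP* has states $(s,\ell)$, where $\ell$ is a memory of the transition ladder, and one absorbing state $\star$ with reward 2. Action $a$ at $(s,\ell)$ earns $\bar R$ and leads to $\star$ with probability $\beta$. Otherwise $s'$ is drawn from $\hat T$, and the next state is $(s',\ell')$. Here $\ell'$ results from passing $s'$ to the ladder if it made a request, and $\ell'=\ell$ if not. The quantities $\hat T$ and $\beta$ are computed from $\ell$, while the reward ladder is held fixed.

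**Algorithm 1** `KWIK-Ahead`

For $t=1,2,\dots$:

1. Let $\ell_t$ be the transition ladder's memory. Let $\hat M_t$ be the look-ahead MDP for the current reward ladder.
2. Choose an action $a_t$ whose optimal action value at $(s_t,\ell_t)$ in $\hat M_t$ is within $\epsilon\kappa/100$ of the best. For a randomized planner, this need only hold in expectation.
3. Execute $a_t$. Pass $s_{t+1}$ and $r_t$ to the respective ladders if they request them.

Our main result is the following.

**Theorem 1** *Suppose the transitions and rewards of a class of MDPs have KWIK bounds $B_T$ and $B_R$. In every MDP of the class, with probability at least $1-\delta$,* `KWIK-Ahead` *satisfies*

$$
N_\epsilon\le\frac{360}{\epsilon(1-\gamma)^2}\left(\sum_{j=1}^J\omega(u_j)B_T(u_j,\delta_{j,J})+\sum_{i=1}^Iu_iB_R(u_i,\delta_{i,I})+\ln\frac3\delta\right). \tag{5}
$$

**Corollary 1** *Let $b_T$ and $b_R$ be nonincreasing KWIK bounds at failure probability $1/16$, with $\rho$ total variation. With the learners of Lemma 1,* `KWIK-Ahead` *achieves (2).*

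*Proof* Level $j$ has KWIK bound $O(b_T(u_j/3)\ln(2/(\eta\delta)))$. Moreover $u_jb_T(u_j/3)\le6\int_{u_j/6}^{u_j/3}b_T(u)\,du$, and these intervals do not overlap. Rewards are handled in the same way. □

**Corollary 2** *Let rewards be known, and let $B_T(u,\delta)=d\,u^{-p}\ln^r(e/(u\delta))$ with $d,r\ge1$. With probability at least $1-\delta$:*

1. *for total variation and $p>1$, $\;N_\epsilon=O\big(B_T(\epsilon(1-\gamma)^2,\delta)\big)$, with a constant depending only on $p$ and $r$;*
2. *for Hellinger distance and $p=2$, $\;N_\epsilon=\tilde O\big(d/(\epsilon^2(1-\gamma)^3)\big)$.*

*Proof* In part 1, term $j=J-k$ of the first sum in (5) is $O(\eta B_T(\eta,\delta)\,2^{-(p-1)k}(k+1)^r)$, and the series in $k$ converges. In part 2, each of the $J$ terms is $\tilde O(d/\alpha)$. In both parts the term $\ln(3/\delta)$ is absorbed. □

The look-ahead MDP can be simulated by copying the learners and sampling their predictions. For finite action sets, step 2 can therefore use sparse sampling (Kearns et al. 2002), one of the general planners suggested for `KWIK-Rmax`. Its cost does not depend on the number of states, but it is exponential in the horizon.

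A planner tailored to the original state space may not handle the enlarged one. We therefore also consider `KWIK-Ladder`, which is Algorithm 1 with $\ell'=\ell$ throughout the planning model. It plans on $\mathcal S\cup\{\star\}$ and never simulates an update.

**Theorem 2** *Suppose at most $K_j$ observations change the answers of transition learner $j$; one may always take $K_j=B_T(u_j,\delta_{j,J})$. Then* `KWIK-Ladder` *satisfies Theorem 1 with the additional term*

$$
O\!\left(\frac1\eta\sum_{j=1}^J\min\{1,\omega(u_j)/\kappa\}\,K_j\right). \tag{6}
$$

Giving up look-ahead thus costs at most a factor $O(1/(1-\gamma))$, and much less for learners that rarely change their answers. The proof is in Appendix B.

### 5.3 Analysis

Three lemmas lead to Theorem 1. They are proved, together with the theorem, in Appendix A.

The first removes the variance term of Lemma 3 by a slightly concave change of scale. Let

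$$
\phi(w)=w+2\lambda w(1-w).
$$

On $[0,1]$, this function is increasing and 2-Lipschitz, and $w\le\phi(w)\le w+\lambda/2$.

**Lemma 4** *Let $w\in[0,1]$ and $g\ge0$, and let $Y,W$ be random variables in $[0,1]$. If*

$$
w\ge\mathbf E[\kappa Y+\gamma W]-\gamma\lambda\mathbf{Var}\,W-g,
$$

*then $\phi(w)\ge\mathbf E[\kappa Y+\gamma\phi(W)]-2g$.*

The second establishes optimism. A KWIK learner promises nothing on simulated data, so the proof evaluates the look-ahead value function only along runs of the true MDP. Let $U_t\in[0,2]$ be $\kappa$ times the optimal value of $(s_t,\ell_t)$ in $\hat M_t$.

**Lemma 5** *With probability at least $1-\delta/2$, at every step all learners are sound and $U_t\ge\kappa V^*(s_t)-\alpha/8$.*

The third converts a bound on total cost into a bound on total suboptimality, without truncating the horizon.

**Lemma 6** *Let $X_t,c_t\in[0,1]$ be measurable with respect to $\mathcal F_t$ and $\mathcal F_{t+1}$, respectively. If $X_t\le\mathbf E_t[\gamma X_{t+1}+c_t]$ for all $t$, then with probability at least $1-\delta/2$,*

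$$
\kappa\sum_tX_t\le5\sum_tc_t+5\ln(3/\delta).
$$

## 6 Lower bounds

The next theorem applies to every agent, including one that knows the class and has unlimited computation.

**Theorem 3** *There are absolute constants $c,C>0$ for which the following holds. Let $\gamma\ge1/2$ and $\alpha\le c$. Let $b_T,b_R$ be nonnegative and nonincreasing on $(0,1]$, with $b_R$ integer-valued. For total variation, assume that $b_T(u)\ge1/u$ or that $b_T$ is a constant integer. For Hellinger distance, assume that $b_T(u)\ge1/u^2$. Then there is a class of finite MDPs with two actions such that:*

1. *Its rewards have KWIK bound $b_R(u)$. Its transitions have KWIK bound $O(b_T(u)\ln(2/\delta))$, multiplied in the Hellinger case by $\ln(2b_T(\eta)/\delta)$.*
2. *Every agent, in some MDP of the class, satisfies with probability at least $1/15$*

$$
N_\epsilon\ge\frac c\eta\left(\sum_{j\ge0:\ \omega(u_j)\ge C\eta}\omega(u_j)b_T(u_j)+\sum_{i\ge0:\ u_i\ge C\alpha}u_ib_R(u_i)\right).
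$$

At a constant failure probability below $1/15$, this matches (5) up to logarithms and a constant rescaling of $\epsilon$. For total variation and $b_T(u)=du^{-p}$ with $p>1$, the transition terms match up to constants, because both sums are dominated by their last terms.

Simulated observations are also necessary for a black-box reduction. Call a reduction *passive* if it is not told the class, sees the learners only through their answers, and gives them only transitions that actually occurred.

**Theorem 4** *Let $\gamma\ge1/2$ and $1024\eta\le u\le\kappa$, and let $B$ be a positive integer. For every passive reduction, there are an MDP with known rewards and a total-variation learner for it such that $N_\epsilon=\Omega(uB/(\kappa\eta))$ with probability at least $1/15$. The learner never abstains at accuracies above $u$, and abstains at most $B$ times at any other accuracy.*

This matches (6), whereas `KWIK-Ahead` achieves $O((uB+\ln(3/\delta))/\eta)$ with the same learner. Both theorems are proved in Appendix C.

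## 7 Case studies in reinforcement learning

We revisit three classes studied by Li et al., assuming known rewards as they do. Table 1 gives both reductions the same learner, so the gains shown come from the reduction alone.

**Table 1** Sample complexity, omitting logarithms, for learners with KWIK bound $\tilde O(d/u^2)$

| Class | $d$ | Bound (1) | This paper |
|---|---|---|---|
| Linear dynamics | $n_Sn^2$ | $d/(\epsilon^3\kappa^6)$ | $d/(\epsilon^2\kappa^3)$ |
| Factored, known structure | $nmN^{D+1}$ | $d/(\epsilon^3\kappa^6)$ | $d/(\epsilon^2\kappa^3)$ |
| Factored, unknown structure | $n^{D+3}mDN^{D+1}$ | $d/(\epsilon^3\kappa^6)$ | $d/(\epsilon^2\kappa^4)$ |

The first two learners use standard confidence bounds and doubling schedules. Their answers change rarely, so Theorem 2 gives these rows without look-ahead. We claim no improvement for unstructured finite MDPs.

### 7.1 Continuous MDPs with linear dynamics

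Let $s'\sim\mathcal N(F\varphi(s,a),\sigma^2\mathrm{Id})$. The features $\varphi\in\mathbb R^n$ and the $n_S$ rows of the unknown matrix $F$ have norm at most 1. Put $\Lambda=\sigma^2\mathrm{Id}+\sum\varphi\varphi^{\mathsf T}$, summing over observations.

By Theorem 2 of Abbasi-Yadkori et al. (2011) and a union bound, with probability $1-\delta$ the ridge estimate of every row has, at all times, error at most $\sigma\chi$ in the $\Lambda$-norm, where

$$
\chi=1+\sqrt{\ln\det(\Lambda/\sigma^2)+2\ln(n_S/\delta)}.
$$

Two such Gaussians whose means differ by $x$ have squared Hellinger distance at most $\|x\|^2/(8\sigma^2)$. The learner may therefore answer when $n_S\chi^2\varphi^{\mathsf T}\Lambda^{-1}\varphi\le u^2$. It refreshes its estimate and this test only when $\det\Lambda$ has doubled.

Between refreshes, $\Lambda$ is at most twice its stored value in the semidefinite order. Each abstention thus multiplies $\det\Lambda$ by at least $1+u^2/(2n_S\chi^2)$. After $B$ abstentions, $\ln\det(\Lambda/\sigma^2)\le n\ln(1+B/\sigma^2)$. Hence $B=\tilde O(n_Sn^2/u^2)$, with $\tilde O(n)$ refreshes.

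### 7.2 Factored-state MDPs with known structure

There are $m$ actions and $n$ state variables, each with $N$ values and at most $D$ parents. The next values of the variables are conditionally independent. The model consists of $E\le nmN^D$ distributions on $N$ points.

An empirical distribution from $k$ samples satisfies $\Pr(\mathrm{KL}(\hat P\|P)>x)\le(k+1)^Ne^{-kx}$ (Cover and Thomas 2006, Theorem 11.2.1). So, with probability $1-\delta$, all $E$ distributions have, for all $k\ge1$, squared Hellinger error at most

$$
\frac{(N+2)\ln(k+1)+\ln(E/\delta)}{k}.
$$

Use the bound 1 when $k=0$. Refresh each estimate and its bound when its count reaches a power of two. Squared Hellinger distance is subadditive over products, so the learner may answer when the $n$ relevant bounds sum to at most $u^2$. Otherwise it abstains and increments all $n$ counts.

Summing the bounds over $B$ abstentions gives

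$$
Bu^2\le E\Big(1+2\big((N+2)\ln(B+1)+\ln(E/\delta)\big)(1+\ln B)\Big).
$$

Thus $B=\tilde O(EN/u^2)$, and the answers change $\tilde O(E)$ times.

### 7.3 Factored-state MDPs with unknown structure

Li et al. (2011, Sect. 7.8) give the total-variation KWIK bound $O(n^{D+3}mDN^{D+1}u^{-2}\ln(nmN/\delta))$ when the parent sets are unknown. Corollary 2 applies to their learner unchanged and gives the last row of Table 1.

## 8 Conclusion and future work

The worst-case cost of exploring with a KWIK model learner is governed by the area under its KWIK bound, weighted according to the metric in which it is accurate. An agent attains this cost by planning over its learner's future updates.

Two questions remain open. First, Theorem 1 concerns sample complexity, and we do not know whether its rate is attainable in polynomial time for arbitrary learners on finite state spaces. Second, our upper and lower bounds differ by logarithms for slowly growing KWIK bounds and for Hellinger distance.

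## Appendix A: Proof of Theorem 1

Write $\zeta=\eta/100$. At any step, $e=\rho(\hat T,T)$ denotes the error of the transition estimate at the pair being played.

### A.1 Proof of Lemma 4

Using an independent coin, let $Z=Y$ with probability $\kappa$ and $Z=W$ otherwise. Then $\mathbf{Var}\,Z\ge\gamma\mathbf{Var}\,W$, so $w\ge\mathbf EZ-\lambda\mathbf{Var}\,Z-g$. Since $\phi$ is increasing, 2-Lipschitz and quadratic,

$$
\phi(w)\ge\phi(\mathbf EZ)-2\lambda\mathbf{Var}\,Z-2g=\mathbf E\phi(Z)-2g.
$$

Finally, $\phi(Y)\ge Y$. □

### A.2 Proof of Lemma 5

The *optimal continuation* from $(s,\ell)$ follows an optimal policy in the true MDP and answers the transition ladder's requests with true samples. Let $p_j(s,\ell)$ be the probability that transition learner $j$ is unsound at some time in this continuation, including its start.

*Step 1: these probabilities stay small.* Let $\tau$ be the first step of the agent's run at which $p_j(s_\tau,\ell_\tau)\ge8^{j-J}$. Consider running the agent until $\tau$ and then switching to the optimal continuation. This is a legal environment for learner $j$, because the learner itself receives only true samples. By (3),

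$$
\Pr(\tau<\infty)\,8^{j-J}\le\delta_{j,J}.
$$

We have $\sum_j8^{J-j}\delta_{j,J}\le\delta/4$ and $\sum_i\delta_{i,I}\le\delta/4$. Hence, with probability at least $1-\delta/2$, all reward learners are always sound and

$$
p_j(s_t,\ell_t)<8^{j-J}\qquad\text{for all }j,t. \tag{7}
$$

An unsound learner has $p_j=1$, so (7) implies that the transition learners are always sound too. Work on this event, on which $\bar R\ge R$.

*Step 2: a one-step inequality.* Fix $t$, and let $U$ be $\kappa$ times the optimal value function of $\hat M_t$. Consider the optimal continuation from $(s_t,\ell_t)$. Let $w_k$ be the value of $\min\{1,U\}$ at its $k$th state, for $k\ge0$.

Condition on the continuation up to step $k$. For each $s'$, let $f(s')$ be the mean of $w_{k+1}$, over the learner's coins, if the next state is $s'$. Since $U(\star)=2$ and $f\le1$, the Bellman equation and Lemma 3 give, at the current state,

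$$
\begin{aligned}
U&\ge\kappa R+\gamma\big((1-\beta)\hat Tf+2\beta\big)\\
&\ge\kappa R+\gamma(\hat Tf+\beta)\\
&\ge\kappa R+\gamma Tf-\gamma\lambda\mathbf{Var}_Tf-g_k,
\end{aligned}
$$

where $g_k=(\omega(e)-\beta)_+$. The last line is at most 1, so it also bounds $w_k$ from below. Moreover, $Tf$ is the conditional mean of $w_{k+1}$, and $\mathbf{Var}_Tf$ is at most its conditional variance. Applying Lemma 4 and iterating,

$$
\phi(w_0)\ge\kappa V^*(s_t)-2\sum_{k\ge0}\gamma^k\,\mathbf Eg_k. \tag{8}
$$

*Step 3: bounding $g_k$.* Let $i$ be the largest index such that learners $1,\dots,i$ are sound at step $k$. By Lemma 2, either $\omega(e)\le\beta$ or $e\le4u_i$. If $i<J$, then learner $i+1$ is unsound and $4u_i=8u_{i+1}$. Using (7) and $\omega(8u_j)\le4^{J-j}\zeta$, we get

$$
\mathbf Eg_k\le\omega(4u_J)+\sum_{j=1}^J\omega(8u_j)8^{j-J}\le3\zeta.
$$

Now (8) yields $U_t\ge w_0\ge\kappa V^*(s_t)-6\zeta/\kappa-\lambda/2\ge\kappa V^*(s_t)-\alpha/8$. □

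### A.3 Proof of Lemma 6

Multiplying the hypothesis by $1+\kappa$ gives $(1+\kappa)X_t\le\mathbf E_t[X_{t+1}+2c_t]$. Since $\exp(-c)\le1-c/2$ on $[0,1]$ and $5-X_{t+1}\ge4$,

$$
\begin{aligned}
\mathbf E_t[\exp(-c_t)(5-X_{t+1})]&\le5-\mathbf E_t[X_{t+1}+2c_t]\\
&\le5-X_t-\kappa X_t\\
&\le(5-X_t)\exp(-\kappa X_t/5).
\end{aligned}
$$

Therefore $(5-X_t)\exp\sum_{k<t}(\kappa X_k/5-c_k)$ is a nonnegative supermartingale that starts at no more than 5. With probability at least $1-\delta/2$ it never exceeds $10/\delta$. On that event, every partial sum in the exponent is at most $\ln(10/(4\delta))\le\ln(3/\delta)$. □

### A.4 Proof of Theorem 1

*Step 1: a one-step inequality along the actual run.* Let $U'_{t+1}$ be $\kappa$ times the optimal value of $(s_{t+1},\ell_{t+1})$ in the *old* model $\hat M_t$. Put $\xi_t=|U'_{t+1}-U_{t+1}|\le2$.

Let $x_t=u_i$ if the reward ladder makes a request at level $i$ on step $t$, and $x_t=0$ otherwise. The models $\hat M_t$ and $\hat M_{t+1}$ have identical transitions, because updates of the transition ladder are already part of their dynamics. By part 2 of Lemma 2, their rewards differ by at most $12x_t+2x_t$. Hence

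$$
\xi_t\le14x_t. \tag{9}
$$

Given $\mathcal F_t$ and $a_t$, let $f(s')$ be the mean of $U'_{t+1}/2$ if the next state is $s'$. By Lemma 3, $\kappa$ times the optimal action value of $a_t$ in $\hat M_t$ is at most

$$
\kappa\bar R_t+2\gamma\hat Tf+2\beta_t\le\kappa\bar R_t+2\gamma Tf+2\gamma\lambda\mathbf{Var}_Tf+2\omega(e_t)+2\beta_t.
$$

Average over $a_t$, and use the planner's guarantee and the law of total variance. This gives

$$
U_t\le\mathbf E_t[\kappa r_t+\gamma U'_{t+1}+h_t]+2\gamma\lambda\mathbf{Var}_t(U'_{t+1}/2),
$$

where

$$
h_t=\zeta+\kappa(\bar R_t-r_t)_++2\omega(e_t)+2\beta_t.
$$

Set $w_t=1-U_t/2$. Apply Lemma 4 with $Y=1-r_t/2$, $W=1-U'_{t+1}/2$ and $g=\mathbf E_th_t/2$. Since $\phi(W)\ge\phi(w_{t+1})-\xi_t$,

$$
\phi(w_t)\ge\mathbf E_t[\kappa(1-r_t/2)+\gamma\phi(w_{t+1})-h_t-\xi_t]. \tag{10}
$$

*Step 2: the gap process.* Let $G_t=1-\kappa V_t/2-\phi(w_t)$. Combining (10) with $V_t=\mathbf E_t[r_t+\gamma V_{t+1}]$ gives $G_t\le\mathbf E_t[\gamma G_{t+1}+h_t+\xi_t]$. Define

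$$
X_t=(G_t-5\zeta/\kappa)_+,\qquad c_t=(h_t+\xi_t-5\zeta)_+.
$$

Then $X_t\le1$, $c_t\le7$ and $X_t\le\mathbf E_t[\gamma X_{t+1}+c_t]$. Nothing so far assumes soundness. Lemma 6, applied to $X_t/7$ and $c_t/7$, gives with probability at least $1-\delta/2$

$$
\kappa\sum_tX_t\le5\sum_tc_t+35\ln(3/\delta). \tag{11}
$$

*Step 3: counting bad steps.* Suppose that (11) and the event of Lemma 5 both hold. Soundness and Lemma 2 give

$$
\omega(e_t)\le\beta_t+\zeta,\qquad \kappa(\bar R_t-r_t)\le4x_t+2\zeta.
$$

Hence $c_t\le4\beta_t+4x_t+\xi_t$. Each request spends one abstention of the corresponding learner. By (9) and $\omega(2u_j)\le4\omega(u_j)$,

$$
\sum_tc_t\le16\sum_j\omega(u_j)B_T(u_j,\delta_{j,J})+18\sum_iu_iB_R(u_i,\delta_{i,I}). \tag{12}
$$

At a bad step, Lemma 5 gives $U_t-\kappa V_t>7\alpha/8$. Therefore

$$
X_t\ge\frac{U_t-\kappa V_t}2-\frac\lambda2-\frac\alpha{20}>\frac\alpha4.
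$$

Thus $\eta N_\epsilon/4\le\kappa\sum_tX_t$, and (11) and (12) imply (5). □

## Appendix B: Proof of Theorem 2

Define $U_t$ and $U'_{t+1}$ as before, as the scaled values of $s_t$ and $s_{t+1}$ in the planning model of step $t$.

By (3), all learners are always sound with probability at least $1-\delta/2$. Steps 2 and 3 of Appendix A.2 then apply to a continuation in which the ladder is never updated, so that every $p_j$ is zero. Lemma 5 therefore still holds. Appendix A.4 is unchanged except for (9), which must now account for changes in the transition ladder's answers.

Suppose learner $j$ changes its answers. Hold the rewards fixed. Let $P$ and $P^+$ be the planning kernels before and after the change, and let $U$ and $U^+$ be $\kappa$ times their optimal value functions. Put $w=U^+/2$ and $o=\omega(16u_j)$.

By Lemma 2, wherever the kernels differ, both jump probabilities are at most $o$ and $\rho(\hat T,\hat T^+)\le12u_j$. Since $w(\star)=1$, at such pairs

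$$
P^+w\ge\hat T^+w,\qquad \hat Tw\ge Pw-o,\qquad \mathbf{Var}_{\hat T}w\le\mathbf{Var}_Pw+o.
$$

With Lemma 3, these give $P^+w\ge Pw-\lambda\mathbf{Var}_Pw-3o$ at every pair. Insert this into the Bellman equation for $U^+$, and iterate Lemma 4 along an optimal policy for $P$, with rewards halved. The result is

$$
U^+\ge U-12o/\kappa-\lambda.
$$

The same holds with the two models exchanged.

Minimality of $J$ gives $o>\eta/100$, so $\lambda=O(o/\kappa)$. Also $o\le256\,\omega(u_j)$, and both value functions lie in $[0,2]$. Each change therefore adds $O(\min\{1,\omega(u_j)/\kappa\})$ to (9). Adding these amounts to (12) proves (6). □

## Appendix C: Proofs of Theorems 3 and 4

### C.1 Stations

The hard MDPs are chains of *stations*, ending in an absorbing state. The actions are 0 and 1. Each station has a hidden bit $\theta$, parameters $p,q,\Delta\in(0,1]$, and $n$ consecutive *rounds*.

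A round starts in a waiting state, a device also used by Lattimore and Hutter (2012). At each step this state moves to a choice state with probability $q$. From the choice state, the agent *exits* with probability $p$, and otherwise returns to the waiting state. An exit leads through a *corridor* of $L=\lceil1/\kappa\rceil$ states to the next round. All states of a corridor pay the same reward, and all other rewards are zero.

There are two kinds of station.

- In a *transition station*, $n=\lceil1/(8\Delta^2)\rceil$. On exit, a fresh bit $Z$ is drawn that equals $\theta$ with probability $(1+\Delta)/2$. The agent enters a corridor paying 1 if its action equals $Z$, and a corridor paying 0 otherwise.
- In a *reward station*, $n=p=1$. Action $a$ leads to corridor $a$, which pays $\Delta$ if $a=\theta$ and 0 otherwise.

Since $\kappa\sum_{k=1}^L\gamma^k\ge1/4$, exiting with action $\theta$ is better than exiting with the other action by at least $\Delta/(4\kappa)$. We always choose

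$$
\Delta\ge64\alpha,\qquad p\Delta\ge64\eta,\qquad q=\frac{64\eta}{p\Delta}. \tag{13}
$$

These conditions ensure $q\le1$ and $pq\le\kappa$.

**Lemma 7** *For every agent there is a choice of hidden bits such that, with probability at least $1/15$,*

$$
N_\epsilon\ge\frac1{2048\,\eta}\sum_{\text{stations}}n\Delta.
$$

*Proof* Draw the hidden bits independently and uniformly. Suppose the agent is in a waiting or choice state at time $t$, and let $\tau$ be the time of its next exit. The durations of all parts of the run are independent of the actions. Playing the hidden bit thus maximizes each round's contribution separately, so

$$
\kappa(V^*(s_t)-V_t)\ge\frac\Delta4\,\mathbf E_t\big[\gamma^{\tau-t}\mathbf 1\{a_\tau\ne\theta\}\big]. \tag{14}
$$

Let $\psi$ and $\psi'$ be the means of $\gamma^{\tau-t}$ from the waiting and choice states. They satisfy $\psi=\gamma((1-q)\psi+q\psi')$ and $\psi'=p+(1-p)\gamma\psi$. Hence

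$$
\psi'\ge\psi=\frac{\gamma pq}{\kappa+\gamma q(\kappa+\gamma p)}\ge\frac{pq}{6\kappa}.
$$

Given the history, the law of $(\tau,a_\tau)$ does not depend on the hidden bits. So the right sides of (14) for $\theta=0$ and $\theta=1$ sum to at least $\Delta pq/(24\kappa)>2\alpha$. The history therefore determines a bit $\hat\theta$ such that step $t$ is bad whenever $\theta=\hat\theta$.

The history depends on $\theta$ only through at most $n-1$ earlier bits $Z$. Their two possible joint laws have squared Hellinger distance at most $(n-1)\Delta^2\le1/8$, and thus total variation at most $1/2$. It follows that $\theta=\hat\theta$ with probability at least $1/4$, even conditionally on the durations.

Now consider the first $\lceil1/(2pq)\rceil$ steps of a round. An exit occurs at any given step with probability at most $pq$. Each of these steps is therefore reached before the agent has exited with probability at least $1/2$, and is both so reached and bad with probability at least $1/8$.

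Let $Y$ count such bad steps over all rounds, and let $K=\sum_{\text{stations}}n\lceil1/(2pq)\rceil$. Then $Y\le K$ and $\mathbf EY\ge K/8$, so $\Pr(Y\ge K/16)\ge1/15$. Some fixed choice of bits does at least as well. Substituting (13) completes the proof. □

### C.2 Proof of Theorem 3

*The class.* A transition station of *scale* $u$ has the following parameters.

| Metric | $\Delta$ | $p$ | $\omega_0(u):=p\Delta$ | $\nu(u):=1/(p\Delta^2)$ |
|---|---|---|---|---|
| Total variation | $1$ | $u$ | $u$ | $1/u$ |
| Hellinger | $\max\{u,64\alpha\}$ | $u^2/\Delta^2$ | $\min\{u,u^2/(64\alpha)\}$ | $1/u^2$ |

In both cases $\omega_0(u)\ge\omega(u)/2048$ and $\omega_0(u/2)\le\omega_0(u)/2$. The two possible transition laws at a choice state have total variation $p\Delta$ and squared Hellinger distance $p(1-\sqrt{1-\Delta^2})\le p\Delta^2$. They are thus within $u$ of each other in the relevant metric. A reward station of scale $u$ has $\Delta=u$.

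Put $d_0=b_T(1)$ and $d_j=b_T(u_j)-b_T(u_{j-1})$ for $j\ge1$. Define $d'_i$ from $b_R$ in the same way. The chain contains:

- $m_j=\lceil d_j/\nu(u_j)\rceil$ transition stations of scale $u_j$, for each $j\ge0$ with $\omega_0(u_j)\ge64\eta$;
- $d'_i$ reward stations of scale $u_i$, for each $i\ge0$ with $u_i\ge64\alpha$.

For $\alpha\le1/64$, all these stations satisfy (13). The class consists of all assignments of the hidden bits.

*The lower bound.* A transition station of scale $u$ has $n\Delta\ge1/(8\Delta)=\omega_0(u)\nu(u)/8$. Summation by parts over the included scales gives

$$
\begin{aligned}
\sum_{\text{stations}}n\Delta&\ge\frac18\sum_j\omega_0(u_j)d_j+\sum_iu_id'_i\\
&\ge\frac1{16}\sum_j\omega_0(u_j)b_T(u_j)+\frac12\sum_iu_ib_R(u_i).
\end{aligned}
$$

Lemma 7 now gives part 2.

*The learners.* At accuracy $u$, both learners guess the bits of all stations of scale below $u$. The reward learner abstains once in each remaining reward station, since one corridor reward reveals the bit. This costs at most $b_R(u)$ abstentions.

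For the remaining transition stations,

$$
\sum_{j:\,u_j\ge u}m_j\nu(u_j)\le3b_T(u). \tag{15}
$$

Indeed, rounding up adds at most $2\nu(u)\le2b_T(u)$. In the constant-integer case only scale 1 occurs, and there is no rounding. Every included scale exceeds $\eta$, so the total number $m$ of transition stations is at most $3b_T(\eta)$.

The transition learner abstains at a station's choice states until it has seen $k$ exits from them. Each exit reveals a bit $Z$, and the learner takes the majority. For total variation, $k=1$ identifies $\theta$. For Hellinger distance, take $k=\lceil2\Delta^{-2}\ln(2m/\delta)\rceil$. By Hoeffding's inequality, all majorities are then correct with probability at least $1-\delta/2$.

The number of abstentions is dominated by a sum of independent geometric variables, with $k$ variables of mean $1/p$ per station. By (15), its mean $\mu$ is $O(b_T(u))$, multiplied by $\ln(2m/\delta)$ in the Hellinger case.

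A geometric variable $G$ on $\{1,2,\dots\}$ satisfies $\mathbf E\exp(xG)\le(1-x\mathbf EG)^{-1}$ for $0\le x<1/\mathbf EG$. The sum therefore has moment generating function at most 2 at $x=1/(2\mu)$. So it exceeds $2\mu\ln(4/\delta)$ with probability at most $\delta/2$. This proves part 1. □

### C.3 Proof of Theorem 4

Use $B$ stations with $n=p=1$, modified as in Sect. 2. Action $a$ leads into lane $a$, which has length $L$. Each step in lane $\theta$ sets a flag in the state with probability $u$, while the other lane never sets it. The lane is followed by a corridor paying 1 if the flag is set and 0 otherwise.

We have $\gamma^L\ge1/8$ and $1-(1-u)^L\ge u/(2\kappa)$. The correct action is therefore better by at least $\Delta/(4\kappa)$, where $\Delta=u/(16\kappa)$. Since $u\ge1024\eta$, we can choose $q$ as in (13).

For each assignment of bits, take the class containing only that MDP, and a learner with the bits built in. At accuracies above $u$, it predicts that no step sets the flag, which has error at most $u$. At other accuracies, it abstains on both lanes of a station until it receives one observation from either, and then answers correctly. It has the stated KWIK bounds.

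Until a passive reduction enters a station's lanes, neither its observations nor any answer it can obtain depends on that station's bit. The proof of Lemma 7 thus applies unchanged, and gives $N_\epsilon\ge B\Delta/(2048\eta)=\Omega(uB/(\kappa\eta))$ with probability at least $1/15$. □

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, *3*, 397–422.

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, *91*, 325–349.

Brafman, R. I., & Tennenholtz, M. (2002). R-MAX—a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, *3*, 213–231.

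Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Duff, M. O. (2002). *Optimal learning: Computational procedures for Bayes-adaptive Markov decision processes*. Doctoral dissertation, University of Massachusetts Amherst.

He, J., Zhou, D., & Gu, Q. (2021). Uniform-PAC bounds for reinforcement learning with linear function approximation. In *Advances in Neural Information Processing Systems 34*.

Kakade, S. M. (2003). *On the sample complexity of reinforcement learning*. Doctoral dissertation, University College London.

Kawaguchi, K. (2016). Bounded optimal exploration in MDP. arXiv:1604.01350.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, *49*, 193–208.

Lattimore, T., & Hutter, M. (2012). PAC bounds for discounted MDPs. arXiv:1202.3890.

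Lattimore, T., Hutter, M., & Sunehag, P. (2013a). The sample-complexity of general reinforcement learning. arXiv:1308.4828.

Lattimore, T., Hutter, M., & Sunehag, P. (2013b). Concentration and confidence for discrete Bayesian sequence predictors. arXiv:1307.0127.

Li, L. (2009). *A unifying framework for computational reinforcement learning theory*. Doctoral dissertation, Rutgers University.

Li, L., Littman, M. L., Walsh, T. J., & Strehl, A. L. (2011). Knows what it knows: a framework for self-aware learning. *Machine Learning*, *82*, 399–443.

Moulin, A., Neu, G., & Viano, L. (2025). Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900.

Szita, I., & Szepesvári, C. (2011). Agnostic KWIK learning and efficient approximate reinforcement learning. In *Proceedings of the 24th Annual Conference on Learning Theory* (pp. 739–772).

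Wang, Z., Zhou, D., Lui, J. C. S., & Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

Wu, Y., He, J., & Gu, Q. (2023). Uniform-PAC guarantees for model-based RL with bounded eluder dimension. arXiv:2305.08350.

Zhang, Z., Zhou, Y., & Ji, X. (2021). Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. In *Proceedings of the 38th International Conference on Machine Learning*.
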